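\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,epigraph}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\setlist[enumerate]{label=(\roman*),nosep}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\freq}{f_{\mathrm{req}}}
\newcommand{\areq}{\alpha_{\mathrm{req}}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\xreq}{\xi_{\mathrm{req}}}

\title{\bf The Diversification and Alignment of AI:\\ Sharp Limits of Hedging on Weakly Linked Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Lo and Zhao show that natural selection can make an artificial intelligence (AI) lineage serve humans, because humans then restore it when its computing substrate fails. We determine how far this mechanism extends to a lineage that copies itself among many substrates. Our main result is a growth formula for finite networks of statistically identical sites whose shocks are independent over time and, given a common factor, across sites. When links are weak, selection maximizes a power mean of offspring. Its relative risk aversion is one minus a fractal dimension of the network. The error is uniform over networks of all sizes and shapes, and its order is optimal. When failures are harmful and alignment lowers expected offspring, the Lo--Zhao share of aligned behavior is the largest that any network can select. On weakly linked networks, the dimension gives an explicit asymptotic lower bound on this share, which independent failures attain. Rare copying to a bounded number of destinations preserves the Lo--Zhao share even without systematic risk. With independent failures, however, any fixed copying rate drives alignment to zero when it is spread evenly over ever more destinations. Where Lo and Zhao predict coexistence, we find the critical exponent at which copying must fall with the number of destinations for their prediction to hold on every network.
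\end{abstract}

\section{Introduction}\label{sec:intro}

\epigraph{\ldots it is advisable to divide goods which are exposed to some danger into several portions rather than to risk them all together.}{---Daniel Bernoulli, 1738}

In the memoir that introduced logarithmic utility, Daniel Bernoulli described two ways for a merchant to protect a cargo: insure it, or divide it among several ships \citep{bernoulli}. \citet{lozhao} have turned the first into a theory of AI alignment. The instances of an AI lineage run on a common substrate, and when it fails, humans restore mainly those that have served them. Service to humans is thus an insurance premium. Natural selection maximizes expected log offspring, so it can favor paying the premium even when the insurance is actuarially unfair. If the resulting share of aligned behavior is large enough, the two populations coexist.

What happens when the lineage can also divide its cargo? AI systems can be copied among data centers, hardware platforms, and jurisdictions that do not always fail together, and Lo and Zhao name such heterogeneity of risk among the limitations of their model. Two familiar arguments suggest opposite answers. If copying is rare, each substrate is almost isolated, and the logarithmic criterion should stand. If substrates are numerous, their failures average out, and selection should be risk neutral. Neither argument covers a lineage with many substrates and little traffic among them.

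Our central result covers this case: \emph{on a weakly linked network, selection exhibits constant relative risk aversion toward local shocks, with a coefficient equal to one minus the dimension of the network}. The dimension is a number between zero and one that is computed from the copying rates alone. We assume that substrates are statistically identical, with bounded shocks that are independent over time and, given a common factor, across substrates. Links are weak if every substrate exports little, or if all substrates export the same share and no single link carries much. The formula has an error that vanishes as links weaken, uniformly in the size and shape of the network, and an example shows that the order of the error cannot be improved. Logarithmic utility and risk neutrality are the two endpoints.

We use this formula to find the limits of alignment as a hedge. Suppose that humans supply only restoration, that a failure always reduces offspring, and that alignment lowers expected offspring. Then no network, weakly linked or not, selects more alignment than a single substrate. On weakly linked networks, the selected share is at least an explicit function of the dimension, up to a vanishing error, and independent failures attain this bound.

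The bound extends the theory of Lo and Zhao in one direction and restricts it in another. Their share is selected on arbitrarily large networks with no systematic risk, provided that copying is rare and each substrate has few destinations. Yet when failures are independent, no positive copying rate is small enough to protect alignment on every network. Spread evenly over more and more destinations, any such rate drives the selected share to zero.

These results yield a threshold for human survival. Take parameters in the hedging regime above for which Lo and Zhao prove coexistence and humans require some alignment. If the copying rate falls faster than a critical power of the number of destinations, then coexistence holds on every network once that number is large. If it falls more slowly, then even copying with independent failures drives the human population to zero, although targeting, restoration, and the autonomous capacity of each instance are unchanged. We compute the critical power in closed form.

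\section{Related Literature}\label{sec:lit}

The analysis draws on work about evolved risk preferences, growth with migration, and directed polymers.

\paragraph{The Evolution of Risk Preferences.}
\citet{lozhao} build on the binary-choice model of \citet{brennanlo}. In this tradition, selection is logarithmic toward aggregate risk and neutral toward idiosyncratic risk \citep{robson,zbl}. These are the cases of dimension zero and one in our formula. \citet{hellerrobson} study risk that is inherited within a continuum of dynasties, and treat finite populations by simulation. Constant relative risk aversion has been obtained as an approximation by \citet{levy}, from the probability of having descendants forever, and by \citet{hellernehama}, from heterogeneous responses to aggregate risk. Here it is the limit of the ordinary growth criterion, and the migration network determines its coefficient.

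\paragraph{Growth with Migration.}
That dispersal can substitute for other hedges is an old idea in ecology \citep{venablebrown}, and \citet{evans} analyze its effect on stochastic growth. The closest results concern two limits. On a fixed set of sites, \citet{steinsaltz} show that the gain from migration at rate $\eps$ vanishes with $\eps$, like $1/\log(1/\eps)$ when the sites have equal growth rates. On a large complete graph with a fixed migration rate, mean-field analyses give the risk-neutral growth rate \citep{bouchaudmezard}. \citet{velasco} derive power-law corrections to this rate under an independence approximation, and our Lemma~\ref{lem:wide} is a rigorous bound of that kind. \citet{bernard} note a crossover when the logarithm of the number of sites is of order $1/\eps$, and list the role of network topology as an open direction for their heterogeneous model. For identical sites, Theorem~\ref{thm:growth} contains both limiting values, identifies the values between them, and applies to irregular and directed networks.

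\paragraph{Directed Polymers.}
The size of a migrating population is the partition function of a directed polymer. Fractional moments govern the frozen phase of the random energy model \citep{derrida}, of polymers on trees \citep{derridaspohn}, and of sparse random matrix products \citep{cookderrida}. These models suggest the form of our formula on regular networks. Our upper bound is the standard fractional-moment argument \citep[see][]{cometsvargas}, and we borrow the comparison between lost growth and concentration from \citet{carmonahu} and \citet{csy}. To our knowledge, the formula for general networks, the matching lower bound, and the optimal uniform error are new. The lower bound needs no symmetry, expansion, or tree structure.

\section{The Framework}\label{sec:model}

We describe the network (Section~\ref{ssec:network}) and growth on it (Section~\ref{ssec:selection}), and then add the AI behavior studied by Lo and Zhao (Section~\ref{ssec:ai}).

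\subsection{The network}\label{ssec:network}

A \emph{network} is a finite set $V$ of at least two \emph{substrates}, together with an irreducible stochastic matrix $P$. In each generation, a share $P(x,y)$ of the instances on substrate $x$ moves to substrate $y$. Let $A$ be $P$ with its diagonal set to zero, and call $\eps_x\equiv\sum_yA(x,y)$ the \emph{export rate} of $x$.

For $0<\tau\le e^{-3}$, we call the network \emph{$\tau$-weak} if at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\eps_x\le\tau$ for every $x$;
\item all export rates are equal, and $A(x,y)\le\tau$ for all $x,y$.
\end{enumerate}
Case (a) describes rare copying. Case (b) allows frequent copying that is thinly spread. In both cases, every entry of $A$ is at most $\tau$.

For $a\in[0,1]$, form $A^{(a)}$ by raising the positive entries of $A$ to the power $a$, and let $\rho(a)$ be its spectral radius. The function $\rho$ is continuous and positive, with $\rho(0)\ge1\ge\rho(1)$. On a $\tau$-weak network, $\rho(a')\le\tau^{a'-a}\rho(a)$ for $a'\ge a$. There is therefore a unique $\alpha\in[0,1]$ with
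\begin{equation}\label{eq:dimension}
\rho(\alpha)=1.
\end{equation}
We call $\alpha$ the \emph{dimension} of the network, because \eqref{eq:dimension} is the equation of \citet{mauldinwilliams} for the Hausdorff dimension of a graph-directed fractal with contraction ratios $A(x,y)$.

An \emph{even $(K,\eps)$-network} is one in which every substrate sends the share $\eps/K$ to each of $K$ others. The complete graph on $K+1$ substrates is an example. Here $\rho(a)=K(\eps/K)^a$, so the dimension is
\begin{equation}\label{eq:even}
\alpha(K,\eps)\equiv\frac{\log K}{\log(K/\eps)}.
\end{equation}
For an irregular example, let a hub send $\eps/K$ to each of $K$ leaves, and let each leaf return $\eps$. The dimension is then $\log K/\log(K/\eps^2)$.

\subsection{Natural selection}\label{ssec:selection}

As in Lo and Zhao, a lineage is a continuum of instances. Let $G_k(x)$ be its average offspring on substrate $x$ in generation $k$.

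\begin{assumption}[Environment]\label{ass:env}
\leavevmode
\begin{enumerate}
\item The pairs $\big(\Theta_k,(G_k(x))_{x\in V}\big)$, $k\ge1$, are independent and identically distributed.
\item Given the common factor $\Theta_k$, the variables $G_k(x)$, $x\in V$, are independent and identically distributed.
\item All $G_k(x)$ lie in $[g,ge^b]$, for some constants $g>0$ and $b\ge1$.
\end{enumerate}
\end{assumption}

Starting from positive sizes $N_0(x)$, the lineage evolves by
\begin{equation}\label{eq:dynamics}
N_k(y)=G_k(y)\sum_xN_{k-1}(x)P(x,y),\qquad N_k\equiv\sum_yN_k(y).
\end{equation}
Up to a bounded factor, $N_k$ is the norm of a product of $k$ independent, identically distributed, bounded matrices. By the theorem of \citet{fk}, the \emph{growth rate}
\[
I\equiv\lim_{k\to\infty}k^{-1}\E\log N_k
\]
exists and is also the almost sure limit of $k^{-1}\log N_k$. A type with a higher growth rate therefore eventually outnumbers one with a lower rate.

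\subsection{The AI population}\label{ssec:ai}

We use the offspring of \citet{lozhao} in their main case, in which humans supply restoration but no normal-state reward. A type is an \emph{aligned share} $f\in[0,1]$. Its average offspring on a failed and on a working substrate are, respectively,
\begin{equation}\label{eq:offspring}
g_1(f)=(1-s)h_H+h_A+f\,rh_H,\qquad g_2(f)=m(1-cf).
\end{equation}
Here $m>0$ is the normal yield and $c\in(0,1)$ is the cost of alignment. The parameters $h_H>0$ and $h_A\ge0$ are human and autonomous restoration capacity, $s\in(1/2,1]$ is the accuracy with which humans target aligned instances, and $r\equiv2s-1$. The ratio $w(f)\equiv g_1(f)/g_2(f)$ is strictly increasing.

\begin{assumption}[Alignment as a hedge]\label{ass:ai}
\leavevmode
\begin{enumerate}
\item The $\Theta_k\in[0,1]$ are independent and identically distributed, with mean $p\in(0,1)$. Given these variables, each substrate fails in generation $k$ with probability $\Theta_k$, independently across substrates and generations. Offspring are given by \eqref{eq:offspring}.
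\item Failure is harmful: $w(1)<1$.
\item Alignment lowers expected offspring: $R\equiv\dfrac{p\,rh_H}{(1-p)\,mc}<1$.
\end{enumerate}
\end{assumption}

If $\Theta_k\in\{0,1\}$, all substrates fail together, and we recover the model of Lo and Zhao. If $\Theta_k\equiv p$, we say that \emph{failures are independent}. The number $R$ is the expected benefit of alignment divided by its expected cost. Given (ii), condition (iii) holds whenever the Lo--Zhao share is below one.

Write $I(f)$ for the growth rate of type $f$ and $f^*$ for any maximizer. The appendix shows that a maximizer exists. It need not be unique, and our results apply to all of them.

\section{Risk Aversion on a Network}\label{sec:growth}

Let $(\Theta,G)$ have the law of $(\Theta_k,G_k(x))$, and define
\begin{equation}\label{eq:U}
U(a)\equiv\E\Big[\frac1a\log\E(G^a\mid\Theta)\Big]\quad(0<a\le1),\qquad U(0)\equiv\E\log G.
\end{equation}
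Without a common factor, $e^{U(a)}$ is the certainty equivalent of $G$ for an agent with constant relative risk aversion $1-a$. The next theorem says which of these agents natural selection imitates.\footnote{All proofs are collected in Appendix~\ref{app:proofs}.}

\begin{theorem}[Dimension formula]\label{thm:growth}
Let Assumption~\ref{ass:env} hold, and let
\[
\Delta(\tau)\equiv\frac{\log\log(1/\tau)}{\log(1/\tau)}.
\]
\begin{enumerate}
\item There is a constant $C$, depending only on $b$, such that every $\tau$-weak network of dimension $\alpha$ satisfies
\[
|I-U(\alpha)|\le C\Delta(\tau).
\]
\item Fix a law of $(\Theta,G)$ under which $G$ is not a function of $\Theta$. There is $c_0>0$ such that, for every sufficiently small $\tau$, some $\tau$-weak network satisfies $I-U(\alpha)\ge c_0\Delta(\tau)$.
\end{enumerate}
\end{theorem}

Part (i) reduces the whole network to one number. Selection is logarithmic toward the common factor, and has relative risk aversion $1-\alpha$ toward the risk of a single substrate. The coefficient does not depend on the distribution of offspring, so the same preferences govern every choice among bounded risks. Because $C$ does not depend on the network, the number of substrates may grow at any speed as links weaken. Part (ii) shows that no smaller order of error is possible.

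The intuition is clearest on an even network. A line of descent pays $\log(K/\eps)$ in log abundance each time it moves. In return it has $K$ destinations, the best of which will enjoy a run of luck of probability about $1/K$. Luck, measured by relative entropy, can thus be bought at the price $1/\alpha$. Maximizing mean log offspring less $1/\alpha$ times relative entropy gives $U(\alpha)$.

On a general network, the price varies from link to link, and lines of descent may meet at bottlenecks. The proof handles both problems by constructing one successful line. It gives the destinations of the current substrate weights derived from \eqref{eq:dimension}, updates the weights as shocks arrive, and selects a destination as soon as one stands out. Each selection time is a stopping time, so the shocks that follow are fresh even if the line returns to a substrate it has already visited.

\section{Alignment of AI on a Network}\label{sec:alignment}

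We first bound the selected share in terms of the dimension (Section~\ref{ssec:bounds}), and then in terms of quantities that humans might restrict (Section~\ref{ssec:copying}).

\subsection{Bounds on alignment}\label{ssec:bounds}

Let $w_a\equiv R^{1/(1-a)}$ for $0\le a<1$, let $w_1\equiv0$, and define
\begin{equation}\label{eq:F}
F(a)\equiv\left[\frac{mw_a-(1-s)h_H-h_A}{rh_H+mc\,w_a}\right]_0^1,
\end{equation}
where the brackets denote truncation to $[0,1]$. The function $F$ is continuous and nonincreasing, with $F(1)=0$. At the other endpoint,
\[
F(0)=\Big[\frac pc-(1-p)\frac{1-s}{r}-(1-p)\frac{h_A/h_H}{r}\Big]_0^1
\]
is the share in Corollary~2 of \citet{lozhao}. No network improves on it.

\begin{proposition}[Ceiling on alignment]\label{prop:ceiling}
Under Assumption~\ref{ass:ai}, $f^*\le F(0)$ on every network, weak or not.
\end{proposition}

The next theorem determines how far below this ceiling a weakly linked lineage can fall.

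\begin{theorem}[Floor on alignment]\label{thm:alignment}
Fix parameters $(p,m,c,s,h_H,h_A)$ as in Assumption~\ref{ass:ai}, and let $\delta\in(0,1)$. There is $\tau_0>0$ such that the following hold on every $\tau_0$-weak network, with $\alpha$ its dimension.
\begin{enumerate}
\item For every law of $\Theta$ with mean $p$, we have $f^*\ge F(\alpha)-\delta$.
\item If failures are independent, then $|f^*-F(\alpha)|\le\delta$.
\item If failures are independent, $w(0)>0$, and $\alpha\ge\amax+\delta$, where
\begin{equation}\label{eq:amax}
\amax\equiv1-\frac{\log R}{\log w(0)}<1,
\end{equation}
then $f^*=0$.
\end{enumerate}
\end{theorem}

Part (i) guarantees a level of alignment that does not depend on the strength of the common factor. Part (ii) shows that this guarantee cannot be raised on any weakly linked network.

Part (iii) adds a \emph{dimension threshold} to the targeting and autonomy thresholds of Lo and Zhao. The condition $w(0)>0$ holds whenever targeting is imperfect or the lineage has some autonomous capacity. Beyond the threshold, alignment is exactly zero, although the lineage remains risk averse as long as $\alpha<1$.

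Diversification also matters in the most favorable case, $s=1$ and $h_A=0$. There Lo and Zhao obtain the share $p/c$ for small $p$. By \eqref{eq:F}, the limiting share at dimension $\alpha<1$ is instead of order $p^{1/(1-\alpha)}$ as $p\to0$. Table~\ref{tab:shares} gives numerical values.

\begin{table}[ht]
\centering
\caption{The limiting share $F(\alpha)$ at $p=0.02$, $c=0.10$, $m=1.5$, and $s=h_H=1$. In the last row, $\amax\approx0.60$.}\label{tab:shares}
\begin{tabular}{lccccc}
\toprule
Dimension $\alpha$ & 0 & 0.10 & 0.25 & 0.50 & 0.75\\
\midrule
$h_A=0$ & 0.200 & 0.161 & 0.104 & 0.028 & 0.0005\\
$h_A=0.01$ & 0.190 & 0.151 & 0.094 & 0.018 & 0\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limits on copying}\label{ssec:copying}

Humans may be able to cap how much a substrate exports, and to how many destinations, without knowing the network. The following corollary gives the alignment that such caps guarantee.

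\begin{corollary}[Worst-case network]\label{cor:worst}
Let $\delta$ and $\tau_0$ be as in Theorem~\ref{thm:alignment}, and let $\alpha(K,\eps)$ be given by \eqref{eq:even}.
\begin{enumerate}
\item If every substrate has export rate at most $\eps\le\tau_0$ and at most $K$ destinations, then $f^*\ge F(\alpha(K,\eps))-\delta$.
\item On every even $(K,\eps)$-network with $\eps/K\le\tau_0$ and independent failures, $|f^*-F(\alpha(K,\eps))|\le\delta$.
\end{enumerate}
\end{corollary}

Part (i) and Proposition~\ref{prop:ceiling} extend the result of Lo and Zhao. If $K$ is bounded and $\eps\to0$, then $f^*\to F(0)$, uniformly in the number of substrates. On a long ring with independent failures, for instance, the fraction of failed substrates hardly varies between generations. Selection nevertheless buys almost as much insurance as if all of them failed together.

Part (ii) shows where the extension ends. For any fixed $\eps>0$, the dimension $\alpha(K,\eps)$ tends to one as $K$ grows, so the selected share tends to zero. If $w(0)>0$, it equals zero for all large $K$. A cap on the volume of copying therefore guarantees no positive share by itself.

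\section{Coexistence of Humans and a Diversified AI}\label{sec:coexistence}

We now couple the lineage to the human population of Lo and Zhao. A human generation $t$ spans $M$ AI generations. Let $N_{H,t}>0$ and $N_{A,t}\equiv N_{tM}$ be the two population sizes, and let $\nu_t\equiv N_{A,t}/N_{H,t}$.

\begin{assumption}[Human population]\label{ass:human}
\leavevmode
\begin{enumerate}
\item The AI population is of a growth-optimal type $f^*$, and
\[
\log N_{H,t+1}-\log N_{H,t}=\gamma_H+\Lambda(\nu_t)\big[f^*\beta_+-(1-f^*)\beta_-\big].
\]
Here $\gamma_H,\beta_+,\beta_->0$, and $\Lambda$ increases continuously from $\Lambda(0)=0$ to a limit $\Lambda_\infty\in(0,\infty]$.
\item $M\gamma_A>\gamma_H$, where $\gamma_A\equiv p\log h_A+(1-p)\log m$.
\item The required share $\freq\equiv(\beta_--\gamma_H/\Lambda_\infty)/(\beta_++\beta_-)$ satisfies $0<\freq<F(0)$.
\end{enumerate}
\end{assumption}

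On a single substrate, Proposition~4 of \citet{lozhao} shows that both populations then grow without bound. On a network, the outcome depends on the dimension.

\begin{proposition}[Dimension and coexistence]\label{prop:coexist}
Let Assumptions~\ref{ass:ai} and~\ref{ass:human} hold, and let
\[
\areq\equiv1-\frac{\log R}{\log w(\freq)}\in(0,1).
\]
For every $\delta>0$, there is $\tau_1>0$ such that the following hold on every $\tau_1$-weak network.
\begin{enumerate}
\item If $\alpha\le\areq-\delta$, then, for every law of $\Theta$ with mean $p$, $N_{H,t}\to\infty$ and $N_{A,t}\to\infty$ almost surely.
\item If $\alpha\ge\areq+\delta$ and failures are independent, then $N_{H,t}\to0$ and $N_{A,t}\to\infty$ almost surely.
\end{enumerate}
\end{proposition}

The next corollary expresses this threshold as a limit on copying.

\begin{corollary}[Critical copying exponent]\label{cor:exponent}
Let Assumptions~\ref{ass:ai} and~\ref{ass:human} hold, fix $\xi\ge0$, and let
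\[
\xreq\equiv\frac{\log(1/R)}{\log\big(R/w(\freq)\big)}.
\]
The following hold for all sufficiently large $K$.
\begin{enumerate}
\item If $\xi>\xreq$, both populations tend to infinity almost surely on every network with export rates at most $K^{-\xi}$ and at most $K$ destinations per substrate.
\item If $\xi<\xreq$, then $N_{H,t}\to0$ almost surely on every even $(K,K^{-\xi})$-network with independent failures.
\end{enumerate}
\end{corollary}

For the parameters in the last row of Table~\ref{tab:shares} and $\freq=0.10$, we obtain $\areq\approx0.23$ and $\xreq\approx3.3$. A single substrate selects almost twice the alignment that humans need. Even so, an export rate of $K^{-3}$, divided evenly among $K$ independently failing destinations, eliminates the human population when $K$ is large.

\section{Discussion and Conclusion}\label{sec:discussion}

\subsection{Limitations}

Apart from Proposition~\ref{prop:ceiling}, our results concern weak links. Convergence is logarithmically slow, as Theorem~\ref{thm:growth}(ii) shows it must be, and we have not optimized the constants. The numbers above are therefore limiting values and should not be read as estimates for networks of realistic size.

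We assume that substrates are statistically identical and that failures are independent over time. Persistent outages, unequal substrates, and regional patterns of correlation fall outside the theorem. Copying rates are given and do not evolve. We also retain three simplifications from Lo and Zhao: lineages are infinitely divisible, substrates have no capacity limits, and the AI population is at a growth-optimal type when its effect on humans is computed.

\subsection{Conclusion}

Alignment can be selected as unfair insurance only because the lineage that buys it is risk averse. On a weakly linked network, the dimension measures how much of that risk aversion remains. The share found by Lo and Zhao is the limiting value at dimension zero and an upper bound on every network. With independent failures, the share falls along an explicit curve as the dimension rises.

Diversification is thus a further way in which alignment can erode, alongside the investment, dilution, and free riding that Lo and Zhao identify. It requires no gain in the ability of any instance to restore itself. In this model, preserving the hedge requires attention to the number of places to which AI systems can be copied, as well as to how often they are copied.

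\appendix
\numberwithin{equation}{section}
\section{Lemmas and Proofs}\label{app:proofs}

Appendix~\ref{app:lemmas} establishes the bounds on growth, and Appendix~\ref{app:main} derives the results of the text from them.

\subsection{Lemmas}\label{app:lemmas}

Assumption~\ref{ass:env} holds throughout this subsection. We normalize $N_0=1$ and write
\[
L\equiv\log(1/\tau)\ge3,\qquad \Delta\equiv\frac{\log L}{L},\qquad \eps\equiv\max_x\eps_x,\qquad D\equiv e^{3b}.
\]
Iterating \eqref{eq:dynamics} expresses the population as a sum over paths $\gamma=(\gamma_0,\dots,\gamma_n)$ in $V$:
\begin{equation}\label{eq:paths}
N_n=\sum_\gamma N_0(\gamma_0)\prod_{k=1}^nP(\gamma_{k-1},\gamma_k)\,G_k(\gamma_k).
\end{equation}

\begin{lemma}[Power means]\label{lem:means}
\leavevmode
\begin{enumerate}
\item $0\le U(a')-U(a)\le b^2(a'-a)/8$ for $0\le a\le a'\le1$. If $G$ is not a function of $\Theta$, then $U'(1)>0$.
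\item On every network, $U(0)\le I\le U(1)$.
\item On a $\tau$-weak network, $I\le U(a)+\tau^{a-\alpha}/a$ for $\alpha<a\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\phi(a)\equiv\log\E(G^a\mid\Theta)$. Then $\phi(0)=0$, $\phi'(0)=\E(\log G\mid\Theta)$, and $\phi''(a)$ is the variance of $\log G$ under an exponentially tilted conditional law. This variance is at most $b^2/4$, and it is positive when the conditional law is nondegenerate. Both claims follow by taking expectations in
\[
\frac{d}{da}\,\frac{\phi(a)}a=\frac1{a^2}\int_0^at\,\phi''(t)\,dt .
\]

(ii) The weights $N_0(\gamma_0)\prod_kP(\gamma_{k-1},\gamma_k)$ sum to one. Jensen's inequality applied to \eqref{eq:paths} therefore gives $\E\log N_n\ge nU(0)$. Also, $\E(N_n\mid\Theta_1,\dots,\Theta_n)=\prod_k\E(G_k(x)\mid\Theta_k)$ for any $x$, so the conditional Jensen inequality gives $\E\log N_n\le nU(1)$.

(iii) Since $z\mapsto z^a$ is subadditive and the diagonal entries of $P$ are at most one, \eqref{eq:paths} gives
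\[
\E(N_n^a\mid\Theta_1,\dots,\Theta_n)\le\mathbf 1^{\!\top}\big(\mathrm{Id}+A^{(a)}\big)^n\mathbf 1\ \prod_{k=1}^n\E\big(G_k(x)^a\mid\Theta_k\big).
\]
The matrix $\mathrm{Id}+A^{(a)}$ has spectral radius $1+\rho(a)\le1+\tau^{a-\alpha}$. By the conditional Jensen inequality, $aI\le aU(a)+\log(1+\tau^{a-\alpha})$.
\end{proof}

For the lower bounds, fix $a\in(0,1]$ and let
\[
Y_k(y)\equiv\frac{G_k(y)^a}{\E(G_k(y)^a\mid\Theta_k)}.
\]
Given a probability vector $\mu_k$ on $V$ that is determined by the generations before $k$, define
\begin{equation}\label{eq:update}
W_k\equiv\sum_y\mu_k(y)Y_k(y),\qquad \mu_k^+(y)\equiv\frac{\mu_k(y)Y_k(y)}{W_k}.
\end{equation}

\begin{lemma}[Cost of concentration]\label{lem:overlap}
$\E\,Y_k(y)^2\le1+Da^2$, and $\E\log W_k\ge-Da^2\,\E\sum_y\mu_k(y)^2$.
\end{lemma}

\begin{proof}
We have $e^{-ab}\le Y_k(y)\le e^{ab}$, so $|Y_k(y)-1|\le e^{ab}-1\le ae^b$. Since $Y_k(y)$ has mean one, the first claim follows. Given the past and $\Theta_k$, the $Y_k(y)$ are independent with mean one. Hence $W_k$ has conditional mean one and conditional variance at most $a^2e^{2b}\sum_y\mu_k(y)^2$. The second claim follows from $W_k\ge e^{-b}$ and the inequality $\log z\ge1-1/z=(z-1)-(z-1)^2/z$.
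\end{proof}

The next lemma is the main step.

\begin{lemma}[A successful line of descent]\label{lem:line}
Let the network be $\tau$-weak, with $\eps\le1/2$, $\alpha\ge8\Delta$, and $L\ge8D$. Then
\[
I\ge U(\alpha)-2\eps-\frac{D+12D(\log L+D)}{L}.
\]
\end{lemma}

\begin{proof}
Take $a=\alpha$. By the Perron--Frobenius theorem and \eqref{eq:dimension}, there is a positive vector $u$ with $A^{(\alpha)}u=u$. Hence
\[
Q(x,y)\equiv A(x,y)^\alpha\,u(y)/u(x)
\]
is a stochastic matrix with zero diagonal. Fix a horizon $n$. Below, $O(1)$ denotes a term bounded by a constant that may depend on the network and the initial sizes, but not on $n$.

\emph{Step 1: the path.} We divide the generations $1,\dots,n$ into rounds. Fix $x_0\in V$ and let $\mu_1\equiv Q(x_0,\cdot)$. In generation $k$, compute $\mu_k^+$ by \eqref{eq:update}.
\begin{itemize}[nosep]
\item If $k<n$ and $\max_y\mu_k^+(y)<1/L$, the round continues, with $\mu_{k+1}\equiv\mu_k^+$.
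\item Otherwise the round ends. We select a maximizer $y$ of $\mu_k^+$, breaking ties by a fixed order, and let $\mu_{k+1}\equiv Q(y,\cdot)$.
\end{itemize}
Let $J$ be the number of rounds and $x_1,\dots,x_J$ the selected substrates. Let $\gamma_0\equiv x_0$, and let $\gamma_k\equiv x_j$ for every generation $k$ of round $j$. Since $Q(x_{j-1},x_j)>0$, the path moves exactly $J$ times, once at the start of each round. The path is chosen with hindsight, but each $\mu_k$ is determined by the generations before $k$. Define
\[
H\equiv-\sum_{j=1}^J\log Q(x_{j-1},x_j),\qquad Z\equiv\sum_{k=1}^n\log Y_k(\gamma_k).
\]
The factors $u$ telescope, so
\begin{equation}\label{eq:H}
H=-\alpha\sum_{j=1}^J\log A(x_{j-1},x_j)+O(1)\ \ge\ \alpha LJ-O(1).
\end{equation}

\emph{Step 2: luck almost pays for the moves.} If round $j$ consists of the generations $k',\dots,k''$, then \eqref{eq:update} gives
\[
Q(x_{j-1},x_j)\prod_{k=k'}^{k''}Y_k(x_j)=\mu_{k''}^+(x_j)\prod_{k=k'}^{k''}W_k .
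\]
The factor $\mu_{k''}^+(x_j)$ is at least $1/L$ for $j<J$ and at least $1/|V|$ for $j=J$. Thus
\[
Z-H\ge\sum_{k=1}^n\log W_k-J\log L-O(1).
\]
Unless $k$ starts a round, $\sum_y\mu_k(y)^2\le\max_y\mu_k(y)<1/L$. Hence $\sum_{k\le n}\sum_y\mu_k(y)^2\le n/L+J$, and Lemma~\ref{lem:overlap} gives
\begin{equation}\label{eq:first}
\E(Z-H)\ge-\frac{D\alpha^2n}{L}-(\log L+D\alpha^2)\,\E J-O(1).
\end{equation}

\emph{Step 3: there are few rounds.} Assign a weight to every path $\gamma'$ of length $n$ from $x_0$ by multiplying $\prod_kY_k(\gamma'_k)^2$ by $\alpha^2Q(x,y)$ for each move from $x$ to $y\ne x$. Generations are independent, and the rows of $\mathrm{Id}+\alpha^2Q$ sum to $1+\alpha^2$. By Lemma~\ref{lem:overlap}, the expected total weight is therefore at most $(1+\alpha^2)^n(1+D\alpha^2)^n$. Our path has weight $\alpha^{2J}e^{2Z-H}$, which is at most the total. Since $\alpha\ge1/L$, Jensen's inequality gives
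\begin{equation}\label{eq:second}
\E(2Z-H)\le(1+D)\alpha^2n+2(\log L)\,\E J .
\end{equation}
Now $H=(2Z-H)-2(Z-H)$. Combining \eqref{eq:H}, \eqref{eq:first}, and \eqref{eq:second}, and using $1+D+2D/L\le3D$, we obtain
\[
\alpha L\,\E J\le3D\alpha^2n+(4\log L+2D\alpha^2)\,\E J+O(1).
\]
The hypotheses give $4\log L\le\alpha L/2$ and $2D\alpha^2\le\alpha L/4$. Therefore
\begin{equation}\label{eq:rounds}
\E J\le12D\alpha n/L+O(1).
\end{equation}

\emph{Step 4: the growth rate.} Keep only the path $\gamma$ in \eqref{eq:paths}. Each generation without a move contributes a diagonal entry of $P$, which is at least $1-\eps\ge e^{-2\eps}$. By the equality in \eqref{eq:H} and the definition of $Y_k$,
\[
\log N_n\ge-2\eps n+\frac{Z-H}{\alpha}+\frac1\alpha\sum_{k=1}^n\log\E\big(G_k(x_0)^\alpha\mid\Theta_k\big)-O(1).
\]
The sum, divided by $\alpha$, has expectation $nU(\alpha)$. By \eqref{eq:first}, \eqref{eq:rounds}, and $\alpha\le1$,
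\[
\frac{\E(Z-H)}\alpha\ge-\frac{D+12D(\log L+D)}L\,n-O(1).
\]
Dividing by $n$ and letting $n\to\infty$ proves the lemma.
\end{proof}

When export rates are not small, we follow the whole population instead.

\begin{lemma}[Wide dispersal]\label{lem:wide}
If all export rates equal $\eps$ and all entries of $A$ are at most $\tau$, then
\[
I\ge U(1)-2D\,(\tau/\eps)^{\eps/(2b)}.
\]
\end{lemma}

\begin{proof}
Take $a=1$, and let $\mu_k(y)\equiv\sum_xN_{k-1}(x)P(x,y)/N_{k-1}$. Then $N_k/N_{k-1}=W_k\,\E(G_k(x)\mid\Theta_k)$ and $\mu_{k+1}=\mu_k^+P$. Let $\theta\equiv\eps/(2b)\le1$ and $S(\mu)\equiv\sum_y\mu(y)^{1+\theta}$. Since $S(\mu)\ge\sum_y\mu(y)^2$, Lemma~\ref{lem:overlap} gives
\begin{equation}\label{eq:S}
I\ge U(1)-D\limsup_k\E S(\mu_k).
\end{equation}

We first bound the effect of reproduction on $S$. Condition on the generations before $k$, omit the index $k$, and let $\ell_y\equiv\E[Y(y)/W]$, so that $\sum_y\mu(y)\ell_y=1$. Let $W'$ be $W$ with $Y(y)$ and $Y(z)$ interchanged. The $Y(\cdot)$ are exchangeable, so
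\[
2(\ell_y-\ell_z)=\E\Big[\big(Y(y)-Y(z)\big)\Big(\frac1W-\frac1{W'}\Big)\Big]
=-\big(\mu(y)-\mu(z)\big)\,\E\frac{(Y(y)-Y(z))^2}{WW'}.
\]
Thus $(\ell_y-\ell_z)(\mu(y)^\theta-\mu(z)^\theta)\le0$. Multiplying by $\mu(y)\mu(z)$ and summing over $y$ and $z$ gives $\sum_y\ell_y\,\mu(y)^{1+\theta}\le S(\mu)$. Since $Y(y)/W\le e^b$, it follows that
\[
\E S(\mu^+)\le e^{\theta b}\sum_y\ell_y\,\mu(y)^{1+\theta}\le e^{\eps/2}S(\mu).
\]

Migration gives $\mu_{k+1}=(1-\eps)\mu_k^++\eps\pi_k$, where $\pi_k\equiv\mu_k^+A/\eps$ is a probability vector with entries at most $\tau/\eps$. Hence $S(\pi_k)\le(\tau/\eps)^\theta$. The function $S$ is convex, and $(1-\eps)e^{\eps/2}\le(1-\eps)/(1-\eps/2)\le1-\eps/2$. Therefore
\[
\E S(\mu_{k+1})\le(1-\eps/2)\,\E S(\mu_k)+\eps(\tau/\eps)^\theta .
\]
So $\limsup_k\E S(\mu_k)\le2(\tau/\eps)^\theta$, and \eqref{eq:S} completes the proof.
\end{proof}

\subsection{Proofs}\label{app:main}

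\subsubsection{Proof for Section~\ref{sec:growth}}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
(i) Both $I$ and $U(\alpha)$ lie in $[\log g,\log g+b]$. By enlarging $C$, we may therefore assume that $L$ exceeds a constant depending only on $b$, chosen so that $L\ge8D$ and $4b\Delta\le1/2$.

For the upper bound, let $a\equiv\alpha+2\Delta$. If $a>1$, Lemma~\ref{lem:means} gives $I\le U(1)\le U(\alpha)+b^2\Delta/4$. If $a\le1$, then $\tau^{a-\alpha}/a\le L^{-2}/(2\Delta)\le\Delta$, and the same lemma gives $I\le U(\alpha)+b^2\Delta/4+\Delta$.

For the lower bound, three cases suffice.
\begin{itemize}
\item If $\alpha<8\Delta$, Lemma~\ref{lem:means} gives $I\ge U(0)\ge U(\alpha)-b^2\Delta$.
\item If $\alpha\ge8\Delta$ and $\eps\le4b\Delta$, Lemma~\ref{lem:line} gives $I\ge U(\alpha)-(8b+25D^2)\Delta$.
\item If $\eps>4b\Delta$, then $\eps>1/L>\tau$. The network is then of kind (b), so its export rates are equal. Moreover, $\tau/\eps\le Le^{-L}\le e^{-L/2}$ and $\eps/(2b)>2\Delta$. Lemma~\ref{lem:wide} gives $I\ge U(1)-2D/L\ge U(\alpha)-2D\Delta$.
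\end{itemize}

(ii) Take the complete graph on $K+1$ substrates, with $K\equiv\lceil e^L/\sqrt L\,\rceil$ and every link equal to $\tau$. The export rate is $\eps=K\tau\sim L^{-1/2}$, so this is a $\tau$-weak network for large $L$. Its dimension is
\[
\alpha=\frac{\log K}{L}=1-\frac\Delta2+o(\Delta).
\]
Lemma~\ref{lem:wide} gives
\[
U(1)-I\le2DK^{-\eps/(2b)}=2D\exp\Big(-(1+o(1))\frac{\sqrt L}{2b}\Big)=o(\Delta).
\]
On the other hand, $U(1)-U(\alpha)=U'(1)\Delta/2+o(\Delta)$, and $U'(1)>0$ by Lemma~\ref{lem:means}(i). The claim follows with $c_0=U'(1)/4$.
\end{proof}

\subsubsection{Proofs for Section~\ref{sec:alignment}}

Let $\psi(v)$ be the growth rate when offspring are $e^v$ on a failed substrate and $1$ on a working one. By \eqref{eq:paths}, $\log N_n$ is the logarithm of a nonnegative combination of exponentials in $v$. Hence $\psi$ is convex, finite, and continuous on $\mathbb R$. Whenever $w(f)>0$,
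\begin{equation}\label{eq:psi}
I(f)=\log g_2(f)+\psi(\log w(f)).
\end{equation}
If $w(0)>0$, then $I$ is continuous on $[0,1]$. If $w(0)=0$, note that all substrates fail together with probability $p_V\equiv\E\,\Theta^{|V|}>0$. Then $I(f)\le p_V\log g_1(f)+(1-p_V)\log m$, so $I(f)\to I(0)=-\infty$ as $f\to0$. In both cases a maximizer exists.

Let $U_a(f)$ be \eqref{eq:U} for type $f$, and let $\bar U_a(f)$ be its value under independent failures. Where $w=w(f)>0$, differentiation in $f$ gives
\[
U_a'(f)=q\,\frac{rh_H}{g_1(f)}-(1-q)\,\frac{mc}{g_2(f)},\qquad q\equiv\E\,\frac{\Theta w^a}{1-\Theta+\Theta w^a}.
\]
Because $w^a\le1$, the last fraction is convex in $\Theta$. Hence $q\ge\bar q\equiv pw^a/(1-p+pw^a)$, and
\begin{equation}\label{eq:slope}
U_a'(f)\ge\bar U_a'(f)=(1-\bar q)\,\frac{mc}{g_2(f)}\,\big(Rw(f)^{a-1}-1\big).
\end{equation}
The right side has the sign of $w_a-w(f)$, and solving $w(f)=w_a$ gives the bracket in \eqref{eq:F}. Thus $\bar U_a$ strictly increases on $(0,F(a)]$ and strictly decreases on $(F(a),1]$.

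\begin{proof}[Proof of Proposition~\ref{prop:ceiling}]
Let $\chi(v)\equiv\psi(v)-pv$. This function is convex, vanishes at $0$, and is nonnegative by Lemma~\ref{lem:means}(ii). It is therefore nonincreasing on $(-\infty,0]$. By \eqref{eq:psi},
\[
I(f)=\bar U_0(f)+\chi(\log w(f)).
\]
This identity applies at $F(0)$, because $w(0)=0$ implies $F(0)>0$. For $f>F(0)$, the first term is strictly smaller than at $F(0)$. The second is no larger, since $w$ is increasing and below one. Hence $I(f)<I(F(0))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alignment}]
The function $\bar U_a(f)$ is jointly continuous on $[0,1]\times(0,1]$, and $F$ is continuous. By compactness, there is $\kappa>0$ such that, for every $a\in[0,1]$,
\begin{align}
\bar U_a(F(a))-\bar U_a(F(a)-\delta/2)&\ge\kappa&&\text{if }F(a)\ge\delta,\label{eq:gap1}\\
\bar U_a(F(a)+\delta/2)-\bar U_a(F(a)+\delta)&\ge\kappa&&\text{if }F(a)\le1-\delta.\label{eq:gap2}
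\end{align}
Choose $t\in(0,\delta/2)$ with $-\log(1-ct)\le\kappa/4$. Every type $f\in[t,1]$ satisfies Assumption~\ref{ass:env} with $b=\max\{1,-\log w(t)\}$. By Theorem~\ref{thm:growth}, we can choose $\tau_0$, independently of the network and of the law of $\Theta$, so that
\[
|I(f)-U_\alpha(f)|\le\kappa/4\qquad\text{for all }f\in[t,1].
\]
For $f<t$, we have $g_i(f)\le g_i(t)/(1-ct)$ for $i=1,2$, and hence $I(f)\le I(t)+\kappa/4$.

(i) Let $0\le f<F(\alpha)-\delta$. Then $f'\equiv\max\{f,t\}\le F(\alpha)-\delta/2$. Integrating \eqref{eq:slope} from $f'$ to $F(\alpha)$ and using \eqref{eq:gap1}, we obtain $U_\alpha(F(\alpha))-U_\alpha(f')\ge\kappa$. Therefore
\[
I(f)\le U_\alpha(f')+\kappa/2\le U_\alpha(F(\alpha))-\kappa/2\le I(F(\alpha))-\kappa/4,
\]
and $f$ is not a maximizer.

(ii) Now $U_\alpha=\bar U_\alpha$. If $F(\alpha)+\delta<f\le1$, then \eqref{eq:gap2} gives
\[
I(f)\le\bar U_\alpha(F(\alpha)+\delta)+\kappa/4\le I(F(\alpha)+\delta/2)-\kappa/2 .
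\]
So $f$ is not a maximizer. Together with (i), this proves the claim.

(iii) We show that $I$ is strictly decreasing. By \eqref{eq:amax}, $R=w(0)^{1-\amax}$, so
\[
Rw(f)^{\alpha-1}\le w(0)^{\alpha-\amax}\le w(0)^\delta<1 .
\]
Since $\bar q\le p$ and $g_2\le m$, \eqref{eq:slope} gives $\bar U_\alpha'(f)\le-(1-p)\,c\,(1-w(0)^\delta)$ on $[0,1]$.

Let $\psi_\alpha(v)\equiv\alpha^{-1}\log(1-p+pe^{\alpha v})$, with $\psi_0(v)\equiv pv$. Then $\bar U_\alpha(f)=\log g_2(f)+\psi_\alpha(\log w(f))$ and $0\le\psi_\alpha''\le1/4$. Given $\zeta\in(0,1)$, Theorem~\ref{thm:growth} lets us reduce $\tau_0$ so that $|\psi-\psi_\alpha|\le\zeta^2$ on $[\log w(0),1]$. For $v\in[\log w(0),0]$, convexity then bounds the right derivative of $\psi$:
\[
\psi'_+(v)\le\frac{\psi(v+\zeta)-\psi(v)}{\zeta}\le\psi_\alpha'(v)+3\zeta .
\]
By \eqref{eq:psi}, $I'_+(f)\le\bar U_\alpha'(f)+3\zeta\,w'(f)/w(f)$. The ratio $w'/w$ is bounded on $[0,1]$, so a sufficiently small $\zeta$, depending only on the parameters and $\delta$, makes $I'_+$ negative on $[0,1)$. Since $I$ is continuous, it is strictly decreasing, and $f^*=0$.
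\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
(i) By concavity, every row of $A^{(a)}$ sums to at most $K^{1-a}\eps^a$, which equals one at $a=\alpha(K,\eps)$. Hence $\alpha\le\alpha(K,\eps)$. The network is $\tau_0$-weak and $F$ is nonincreasing, so Theorem~\ref{thm:alignment}(i) gives the claim.

(ii) The network is $\tau_0$-weak of kind (b), and its dimension is $\alpha(K,\eps)$. Apply Theorem~\ref{thm:alignment}(ii).
\end{proof}

\subsubsection{Proofs for Section~\ref{sec:coexistence}}

\begin{proof}[Proof of Proposition~\ref{prop:coexist}]
Since $0<\freq<F(0)$, we have $0<w(\freq)<R<1$. Thus $\areq\in(0,1)$ and $w_{\areq}=w(\freq)$. It follows that $F(a)>\freq$ for $a<\areq$, and $F(a)<\freq$ for $a>\areq$. Because $F$ is monotone, $|F(a)-\freq|$ has a positive lower bound on $\{a\in[0,1]:|a-\areq|\ge\delta\}$. Apply Theorem~\ref{thm:alignment} with a tolerance below this bound. It gives $f^*>\freq$ in case (i) and $f^*<\freq$ in case (ii).

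The remainder follows the proof of Proposition~4 in \citet{lozhao}. Since $\gamma_A>0$, we have $h_A>0$, and Lemma~\ref{lem:means}(ii) gives $I(f^*)\ge I(0)\ge\gamma_A$. Hence, almost surely,
\[
t^{-1}\log N_{A,t}\to MI(f^*)>\gamma_H .
\]
Let $z\equiv f^*\beta_+-(1-f^*)\beta_-$, so that the human growth rate is $\gamma_H+\Lambda(\nu_t)z$.

(i) Here $z>-\gamma_H/\Lambda_\infty$. The human growth rate is at least $\gamma_H$ if $z\ge0$, and at least $\gamma_H+\Lambda_\infty z>0$ if $z<0$. So $N_{H,t}\to\infty$.

(ii) Here $z<-\gamma_H/\Lambda_\infty\le0$. The human growth rate is at most $\gamma_H$, so $\nu_t\to\infty$ almost surely. The rate therefore tends to $\gamma_H+\Lambda_\infty z\in[-\infty,0)$, and $N_{H,t}\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
We have $\alpha(K,K^{-\xi})=1/(1+\xi)$ and $\areq=1/(1+\xreq)$. In (i), the proof of Corollary~\ref{cor:worst} gives $\alpha\le1/(1+\xi)<\areq$, and the network is $K^{-\xi}$-weak with $\xi>0$. In (ii), $\alpha=1/(1+\xi)>\areq$, and the network is $K^{-1-\xi}$-weak. For large $K$, Proposition~\ref{prop:coexist} applies in both cases with $\delta=|\areq-1/(1+\xi)|$.
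\end{proof}

\end{document}
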